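\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}^{n\times n}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Logarithmic gaps for the second-order Beckmann problem]{Logarithmic duality gaps for the second-order Beckmann problem: non-Euclidean Zolotarev distances and Schatten norms}
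\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{second-order Beckmann problem; convex-concave order; Zolotarev distance; Whitney extension; finiteness principle}
\subjclass[2020]{Primary: 49Q22, 26B35; secondary: 41A05, 60E15, 74P05}

\begin{abstract}
For the Euclidean operator norm of the Hessian, the second-order Beckmann problem is solved exactly by transport plans that link two points of the supports at a time. For other norms we estimate the worst relative loss, over compactly supported measures on $\R^n$, $n\geq2$, of plans that link $k$ points of the supports at a time.

For the second-order Zolotarev distance of every polyhedral normed space the loss has order exactly $1/\log k$. For every other non-Euclidean normed space, and for the Schatten $p$-norm of the Hessian with $p<\infty$, it lies between $c/\log^2k$ and $C/\log k$. The lower bounds are realised by pairs of smooth densities in convex-concave order whose optimal potential is quadratic.

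It follows that in Fefferman's $(1+\varepsilon)$-finiteness principle for prescribed jets, with the seminorm $\sup_{x,i,j}\abs{\partial_i\partial_ju(x)}$, the least sufficient number of points is $\exp(\Theta(1/\varepsilon))$.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much of the transport description of the second-order Beckmann problem survives a change of norm. Bo\l{}botowski and Bouchitt\'e \cite{BB} solved the Euclidean problem by three-marginal plans. Ciosmak \cite{C} described these plans by means of leaves and bimartingale couplings. The first-order Kantorovich--Rubinstein theorem is valid for every norm. One might therefore expect that at second order a moderate number of additional marginals gives at least a good approximation.

We show that this is not so. In every non-Euclidean normed space, relative accuracy $\varepsilon$ requires at least $\exp(c/\sqrt\varepsilon)$ marginals. In a polyhedral space it requires $\exp(c/\varepsilon)$ of them, and this is optimal up to the constant. The obstruction already occurs in the model case of \cite{C}, that of two measures in convex-concave order.

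The proof consists of three parts. The main one is a self-similar construction in the plane, indexed by a binary tree, in which a small error accumulates from one generation to the next, while $k$ points can detect the error of only about $\log k$ generations. The second part places this construction at a suitable point of the unit sphere of the norm. The third is an upper bound, which we obtain by a method of Fefferman.

\subsection{Kantorovich--Rubinstein duality for the Hessian}

Throughout, $n\geq2$, $\abs\cdot$ is the Euclidean norm of a vector or of the array of entries of a matrix, and $\mu,\nu$ are compactly supported probability measures on $\R^n$ with common barycentre.

\subsubsection{The Euclidean problem}

By \cite[Theorem 1.1]{BB},
\begin{equation}\label{eqn:bb}
\sup\Big\{\int u\,d(\nu-\mu)\mid Du\text{ is }1\text{-Lipschitz}\Big\}
=\min_\sigma\int\frac{\abs{z-x}^2+\abs{z-y}^2}2\,d\sigma(x,y,z).
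\end{equation}
Here $\sigma$ runs over the laws of square-integrable triples $(X,Y,Z)$ with $X\sim\mu$, $Y\sim\nu$, $\mathbb E(Z\mid X)=X$ and $\mathbb E(Z\mid Y)=Y$. Such a plan represents $\nu-\mu$ as a mixture of the functionals
\begin{equation}\label{eqn:two}
u\mapsto u(y)+\langle Du(y),z-y\rangle-u(x)-\langle Du(x),z-x\rangle .
\end{equation}
Each of them involves two points of the supports. On the admissible $u$ it is bounded by the cost in \eqref{eqn:bb}.

\subsubsection{Convex-concave order}

Following \cite{C}, we write $\mu\prec_{c-c}\nu$ if there is an orthogonal splitting $\R^n=V_1\oplus V_2$ such that $\int\phi\,d\mu\leq\int\phi\,d\nu$ for each $\phi$ of at most quadratic growth that is convex along $V_1$ and concave along $V_2$. It is proved in \cite{C} that for such pairs the supremum in \eqref{eqn:bb} is attained by a quadratic function, and that the optimal plans correspond to the bimartingale couplings. It is also proved there that the general problem decomposes into problems of this kind, provided that some optimal plan has absolutely continuous marginals.

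\subsection{General norms}

\subsubsection{The dual problem}

Fix a norm $\norm\cdot$ on the space $\Sym$ of symmetric matrices. Let $\cF$ be the set of all $u\in\mathcal C^{1,1}(\R^n)$ with $\norm{D^2u}\leq1$ almost everywhere, and put
\[
\cI(\mu,\nu)=\sup\Big\{\int u\,d(\nu-\mu)\mid u\in\cF\Big\}.
\]
By \cite[Proposition 2.1]{BB}, this is the value of the second-order Beckmann problem in which the stress is measured in the dual norm.

Our main examples are the Schatten $p$-norms, that is, the $\ell_p$-norms of the eigenvalues, and the norms
\[
\norm X_N=\max\{\langle Xa,b\rangle\mid N(a)\leq1,\ N(b)\leq1\},
\]
where $N$ is a norm on $\R^n$. For $\norm\cdot_N$ the class $\cF$ consists of the functions whose derivative is $1$-Lipschitz from $(\R^n,N)$ to its dual. Thus $\cI$ is the second-order Zolotarev distance of $(\R^n,N)$. We call $N$ \emph{Euclidean} if it comes from some scalar product.

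\subsubsection{Plans with $k$ points}

A \emph{$k$-point load} is a functional
\[
\ell(u)=\sum_{i=1}^k\big(\alpha_iu(x_i)+\langle p_i,Du(x_i)\rangle\big),\qquad\alpha_i\in\R,\quad x_i,p_i\in\R^n .
\]
Its cost is $\cI(\ell)=\sup\{\ell(u)\mid u\in\cF\}\in[0,\infty]$.

\begin{definition}\label{def:plan}
A \emph{$k$-point plan} for $\mu,\nu$ is a non-negative Borel measure $\pi$ on the space of parameters $(x_i,\alpha_i,p_i)_{i=1}^k$ such that all $x_i$ lie in $\supp\mu\cup\supp\nu$ almost everywhere, the $\alpha_i$ and $p_i$ are integrable, and
\[
\int\ell(u)\,d\pi(\ell)=\int u\,d(\nu-\mu)\quad\text{for all }u\in\mathcal C^1(\R^n).
\]
We denote by $\cJ_k(\mu,\nu)$ the infimum of $\int\cI(\ell)\,d\pi(\ell)$ over these plans. The \emph{gap} is
\[
g(k)=\sup_{\mu\neq\nu}\frac{\cJ_k(\mu,\nu)}{\cI(\mu,\nu)}-1\geq0 .
\]
\end{definition}

The coefficients may depend on any number of free variables, such as $z$ in \eqref{eqn:two}, and $\cI(\ell)$ is the least cost that dominates $\ell$ on $\cF$. Hence a lower bound for $\cJ_k$ applies to every transport formula obtained by integrating inequalities between the values and the derivatives of $u$ at $k$ points of the supports. By \eqref{eqn:bb} and a linear change of variables, $g(2)=0$ for $\norm\cdot_N$ if $N$ is Euclidean. This includes the Schatten $\infty$-norm.

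\subsubsection{The size of the gap}

\begin{theorem}\label{thm:main}
Let $n\geq2$ and let $\norm\cdot$ be a norm on $\Sym$. There are $c,C>0$, depending only on $n$ and on the norm, such that for all $k\geq2$:
\begin{enumerate}[label=(\roman*)]
\item\label{i:up} $g(k)\leq C/\log k$;
\item\label{i:poly} $g(k)\geq c/\log k$ if the norm is $\norm\cdot_N$ and the unit ball of $N$ is a polytope;
\item\label{i:gen} $g(k)\geq c/\log^2k$ if the norm is $\norm\cdot_N$ with $N$ not Euclidean, or if it is the Schatten $p$-norm with $1\leq p<\infty$.
\end{enumerate}
The bounds \ref{i:poly} and \ref{i:gen} are realised by pairs $\mu\prec_{c-c}\nu$, depending on $k$, for which $\cI(\mu,\nu)$ is attained by a quadratic function. These pairs may be chosen to have smooth densities, or to consist of at most $152(k+1)^2$ atoms in total.
\end{theorem}

For these pairs the dual half of the model case of \cite{C} thus persists: the distance is determined by the difference of the covariance matrices. It is the description by couplings that is lost.

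The condition on the supports in Definition \ref{def:plan} is essential. It separates transport from transshipment, as studied in \cite{HR}; see Remark \ref{rem:trans}.

\subsubsection{Extension of jets}

Let $E\subset\R^n$ be finite and let $(P_x)_{x\in E}$ be affine functions. We say that $u$ \emph{interpolates} them on $S\subset E$ if $P_x$ is the first-order Taylor polynomial of $u$ at $x$ for each $x\in S$. Let $e(k)$ be the infimum of those $\varepsilon\geq0$ for which the following holds for all such data:
\begin{quote}
if each subset of $E$ with at most $k$ points admits an interpolant in $\cF$, then $E$ admits an interpolant in $(1+\varepsilon)\cF$.
\end{quote}
Wells \cite{W} and Le Gruyer \cite{LG} proved that $e(2)=0$ for the Euclidean operator norm.

\begin{theorem}\label{thm:jets}
Assertions \ref{i:up}--\ref{i:gen} of Theorem \ref{thm:main} hold with $e(k)$ in place of $g(k)$. In particular, for $n\geq2$ and $\norm X=\max_{i,j}\abs{X_{ij}}$, the least $k$ with $e(k)\leq\varepsilon$ lies between $\exp(c/\varepsilon)$ and $\exp(C/\varepsilon)$ for all small $\varepsilon>0$.
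\end{theorem}

The last lower bound also holds for the usual inhomogeneous norm of $\mathcal C^2(\R^n)$; see Remark \ref{rem:inhom}.

\subsection{Further research}

\begin{question}
What is the order of $g(k)$ for the Hilbert--Schmidt norm?
\end{question}

Theorem \ref{thm:main} leaves a factor of $\log k$ undecided here. We also prove no lower bounds for derivatives of order three or higher.

\subsection{Literature}

Fefferman \cite{F1,F2} proved that the least $\mathcal C^m$ norm of a function with prescribed jets is determined, up to a factor $1+\varepsilon$, by subsets whose size depends on $\varepsilon$ but not on the data. His gentle partitions of unity lead to sizes exponential in $1/\varepsilon$. Our upper bound is an adaptation of that method, included to keep the paper self-contained. The new results are the lower bounds. We know of no earlier super-polynomial lower bound for the number of points.

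Fefferman and Klartag \cite{FK} showed that the analogous principle fails in $\mathcal C^2(\R^2)$ when only the values are prescribed. For us the derivatives are prescribed too, since they are the multipliers of the martingale constraints in \eqref{eqn:bb}. For further developments of \eqref{eqn:bb} see \cite{B}.

Our construction uses the classical cycle criterion for a function to be a sum of functions of one variable; compare \cite{DS}. Spreading a norm equally over many generations is an idea familiar from staircase laminates \cite{CFM}. Lemma \ref{lem:polar} is due to Ben\'itez and Sarantopoulos \cite{BS}.

\subsection{Organisation of the paper}

Section \ref{s:plane} contains the planar construction. In Section \ref{s:lower} we turn it into pairs of measures in convex-concave order. Section \ref{s:upper} contains the upper bound and the inequality $g(k)\leq e(k)$. The theorems are proved in Section \ref{s:proof}.

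\section{A self-similar stress in the plane}\label{s:plane}

We write $\partial_{12}=\partial_1\partial_2$. This section is devoted to the proof of the following statement.

\begin{proposition}\label{pro:plane}
There is an absolute constant $C_0$ with the following property. Let $k\geq2$ and $\tau=1/\log_2(k+1)$. There exist a set $E\subset\R^2$ of at most $152(k+1)^2$ points, a bounded, compactly supported probability density $\rho$ on $\R^2$, a function $w\in\mathcal C^\infty(\R^2)$ and $r>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item\label{i:meas} the distribution $\partial_{12}\rho$ is a signed measure concentrated on $E$;
\item\label{i:neg} $\int\rho\,\partial_{12}w\leq-\tau/4$;
\item\label{i:int} for each $S\subset E$ with at most $k$ points there is $u_S\in\mathcal C^\infty(\R^2)$ with
\[
u_S=w\text{ on }S,\qquad\partial_{12}u_S\geq0\text{ and }\abs{D^2u_S}\leq C_0\text{ on }\R^2;
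\]
\item\label{i:const} $w$ and all $u_S$ are constant on each disc of radius $r$ centred at a point of $E$.
\end{enumerate}
\end{proposition}

Here is the idea. The mass of $\partial_{12}u_S$ lies on small squares indexed by the vertices of a binary tree. The data attached to a vertex force its rescaled mass to be the average of the rescaled masses of its two children, minus $\tau$. Starting from $1$, the masses become negative after about $1/\tau$ generations. However, $S$ sees the data of at most $k$ vertices, and at all other vertices we are free to reset the mass to $1$.

\subsection{The generator}

Set
\[
I=[-1,1],\quad G=(-\tfrac14,\tfrac14),\quad K=[-\tfrac15,\tfrac15],\quad Z=[-\tfrac1{200},\tfrac1{200}],\quad T_\pm(t)=\tfrac t4\pm\tfrac12 .
\]
For a word $v=v_1\dots v_j$ in the letters $+,-$ we put $\abs v=j$ and $T_v=T_{v_1}\circ\dots\circ T_{v_j}$. The empty word gives the identity. On $\R^2$ these maps act coordinatewise. For $s\neq t$ let $Q(s,t)$ be the closed axis-parallel square with opposite vertices $(s,s)$ and $(t,t)$. Then
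\begin{equation}\label{eqn:square}
\int_{Q(s,t)}\partial_{12}u=u(s,s)+u(t,t)-u(s,t)-u(t,s).
\end{equation}

For $j=0,\dots,16$ let $c_j=\pm(j+1)/100$, where the sign is negative exactly when $j\equiv0$ or $j\equiv3$ modulo $4$. Thus $c_{j-1}$ and $c_j$ have opposite signs if and only if $j$ is odd. Put $s_j=T_+(c_j)$ for $j\leq16$, put $s_{17}=1/5$, and define
\[
(t_0,\dots,t_{35})=(-s_{17},\dots,-s_0,s_0,\dots,s_{17}),\qquad
\omega=\sum_{i=1}^{35}(-1)^i\one_{Q(t_{i-1},t_i)} .
\]
When we apply \eqref{eqn:square}, the inner diagonal terms cancel. So $\int\omega\,\partial_{12}u=\lambda(u)$, where
\[
\lambda(u)=-u(t_0,t_0)-u(t_{35},t_{35})-\sum_{i=1}^{35}(-1)^i\big(u(t_{i-1},t_i)+u(t_i,t_{i-1})\big).
\]
Let $\Gamma$ be the set of the $72$ points that occur in $\lambda$. We call a function \emph{symmetric} if it is invariant under the exchange of the two coordinates.

\begin{lemma}\label{lem:gen}
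The function $\omega$ is supported in $I^2$ and $\int\omega\leq1$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item\label{i:a} $\omega\geq\one_{K^2}-8\cdot\one_{(T_+K)^2}-8\cdot\one_{(T_-K)^2}$ almost everywhere;
\item\label{i:b} $\omega=1$ on $Z^2$, $\omega=-8$ on $(T_\pm Z)^2$, and $\omega=0$ on $(T_vI)^2$ if $\abs v=2$;
\item\label{i:c} if $d\colon\Gamma\to\R$ is symmetric and $\lambda(d)=0$, then there are numbers $f_0,\dots,f_{35}$ with $\abs{f_i}\leq36\max\abs d$ such that $d(t_i,t_j)=f_i+f_j$ for all $(t_i,t_j)\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\omega$ is even, and its squares are of three kinds.
\begin{itemize}
\item The \emph{large} square $Q(-s_0,s_0)$, with $s_0=0.4975$, has sign $+$.
\item The two \emph{medium} squares $\pm Q(s_{17},s_{16})$, with $s_{17}=0.2$ and $s_{16}=0.4575$, have sign $-$.
\item The \emph{small} squares $\pm T_+Q(c_{j-1},c_j)\subset(T_\pm K)^2$, $1\leq j\leq16$, have sign $(-1)^j$.
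\end{itemize}
The positive small squares have side $1/400$, so $\int\omega\leq0.995^2+16/400^2<1$.

The large square contains $K^2$ and both medium squares, and these three have disjoint interiors. There are eight negative small squares on each side. This gives \ref{i:a}.

The set $Z^2$ lies in the large square and meets no other. The set $(T_+Z)^2$ lies in eight negative small squares and meets no other. The square over $T_+T_-I=[0.3125,0.4375]$ lies in the large square and in one medium square, and meets no other. The square over $T_+T_+I=[0.5625,0.6875]$ meets none. Since $\omega$ is even, \ref{i:b} follows.

For \ref{i:c}, put $f_0=d(t_0,t_0)/2$ and $f_i=d(t_{i-1},t_i)-f_{i-1}$. By symmetry, the function $d(t_i,t_j)-f_i-f_j$ vanishes on $\Gamma$, except possibly at $(t_{35},t_{35})$. It is annihilated by $\lambda$, because $\lambda$ annihilates $d$ and all functions of one coordinate. Hence it vanishes at that point as well.
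\end{proof}

\subsection{Iteration}

The intervals $G$, $T_+I$ and $T_-I$ are disjoint subsets of $I$. Therefore the intervals $T_vG$ are pairwise disjoint, and
\begin{equation}\label{eqn:apart}
T_{v'}G\cap T_vI=\emptyset\quad\text{unless }v\text{ is a prefix of }v'.
\end{equation}
Here each word counts as a prefix of itself. Put $\delta=10^{-3}$.

\begin{lemma}\label{lem:sep}
The intervals $T_vZ$ and $T_v[t_i-\delta,t_i+\delta]$, where $v$ runs over all words and $0\leq i\leq35$, are pairwise disjoint.
\end{lemma}

\begin{proof}
The interval $T_vZ$ and the intervals with $i=0,35$ lie in $T_vG$. The others lie in $T_{v+}G$ or in $T_{v-}G$. Fix $v'$ and apply $T_{v'}^{-1}$ to those intervals that lie in $T_{v'}G$. We obtain $Z$ and some intervals of radius at most $4\delta$, centred at distinct non-zero multiples of $1/100$. These are disjoint.
\end{proof}

Let $L=\lceil2/\tau\rceil$. For $\abs v<L$ put $\omega_v=\omega\circ T_v^{-1}$ and $\Gamma_v=T_v\Gamma$. For $\abs v=L$ let $\omega_v$ be the indicator of $(T_vK)^2$, and let $\Gamma_v$ be the set of the four vertices of this square. In both cases the coordinates of the points of $\Gamma_v$ are among the $T_vt_i$, so the sets $\Gamma_v$ are disjoint. The functional
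\[
\lambda_v(u)=\int\omega_v\,\partial_{12}u
\]
is a signed measure on $\Gamma_v$. It equals $\lambda(u\circ T_v)$ if $\abs v<L$. Define
\[
E=\bigcup_{\abs v\leq L}\Gamma_v,\qquad\rho_0=\sum_{\abs v\leq L}8^{\abs v}\omega_v,\qquad A=\int\rho_0 .
\]
The set $E$ has at most $76\cdot2^L\leq152(k+1)^2$ points. If we insert Lemma \ref{lem:gen}\ref{i:a} into the definition of $\rho_0$, the sum telescopes and gives $\rho_0\geq\one_{K^2}$ almost everywhere. There are $2^j$ words of length $j$, and $T_v$ multiplies areas by $16^{-\abs v}$. Thus
\begin{equation}\label{eqn:mass}
0<A\leq L+1\leq2L .
\end{equation}

\subsection{The data and the interpolants}

Choose a smooth non-decreasing $\Phi\colon\R\to[0,1]$ that equals $0$ to the left of $Z$ and $1$ to the right of $Z$. Choose a smooth $\zeta\colon\R\to[0,1]$, supported in $[-\delta,\delta]$, that equals $1$ on $[-\delta/2,\delta/2]$. Consider the symmetric functions
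\[
H(x)=\Phi(x_1)\Phi(x_2)-\tfrac12\Phi(x_1)-\tfrac12\Phi(x_2),\qquad B(x)=-\zeta(x_1-t_0)\zeta(x_2-t_0).
\]
We have $\abs H\leq1/2$, and $H(x)=0$ if $x_1$ and $x_2$ lie on the same side of $Z$. The function $\partial_{12}H$ is a probability density supported in $Z^2$, and $\partial_i^2H(x)=0$ unless $x_i\in Z$. Also $\lambda(B)=1$.

For $\abs v<L$ put
\[
H_v=16^{-\abs v}H\circ T_v^{-1},\qquad B_v=16^{-\abs v}B\circ T_v^{-1}.
\]
Let $\abs v\leq L$ and $\abs{v'}<L$. By \eqref{eqn:apart} and Lemma \ref{lem:sep},
\begin{equation}\label{eqn:vanish}
H_{v'}=0\text{ on }\Gamma_v\text{ unless }v\text{ is a prefix of }v',\qquad B_{v'}=0\text{ on }\Gamma_v\text{ unless }v'=v .
\end{equation}
Together with Lemma \ref{lem:gen}\ref{i:b}, this gives
\begin{equation}\label{eqn:table}
16^{\abs v}\lambda_v(H_{v'})=\begin{cases}1,&v'=v,\\-\frac12,&v'\in\{v+,v-\},\\0,&\text{otherwise,}\end{cases}
\qquad
16^{\abs v}\lambda_v(B_{v'})=\begin{cases}1,&v'=v,\\0,&\text{otherwise.}\end{cases}
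\end{equation}

\begin{proof}[Proof of Proposition \ref{pro:plane}]
Put
\[
\rho=\rho_0/A,\qquad w=\sum_{\abs v<L}(H_v-\tau B_v).
\]
Assertion \ref{i:meas} holds because $\partial_{12}\rho_0=\sum_v8^{\abs v}\lambda_v$.

By \eqref{eqn:table}, the integral $\int\rho_0\,\partial_{12}H_v$ equals $1$ for the empty word. For all other words it equals $2^{-\abs v}-\frac12\cdot2^{-(\abs v-1)}=0$. Likewise $\int\rho_0\,\partial_{12}B_v=2^{-\abs v}$. Since $\tau L\geq2$, \eqref{eqn:mass} yields
\[
\int\rho_0\,\partial_{12}w=1-\tau L\leq-\frac{\tau L}2\leq-\frac{\tau A}4 .
\]
This is \ref{i:neg}.

Let now $S\subset E$ have at most $k$ points. Call a word $v$ \emph{marked} if $\abs v<L$ and $S\cap\Gamma_v\neq\emptyset$. At most $k$ words are marked. Starting from the longest words, define
\[
h_v=\begin{cases}1+\frac12(h_{v+}+h_{v-}),&v\text{ marked},\\0,&\text{otherwise.}\end{cases}
\]
Let $n_v$ be the number of marked words with prefix $v$. We claim that $h_v\leq\log_2(1+n_v)$. This is clear if $v$ is not marked. If $v$ is marked, then induction and the concavity of the logarithm give
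\[
h_v\leq1+\log_2\frac{(1+n_{v+})+(1+n_{v-})}2=\log_2(1+n_v).
\]
Consequently
\begin{equation}\label{eqn:h}
0\leq\tau h_v\leq1\quad\text{for all }v .
\end{equation}

Consider the symmetric function
\[
D=\tau\sum_{\abs v<L}(B_v-h_vH_v).
\]
By \eqref{eqn:vanish}, it vanishes on $\Gamma_v$ if $\abs v=L$. Let $v$ be marked. Then \eqref{eqn:table} gives
\[
16^{\abs v}\lambda_v(D)=\tau\big(1-h_v+\tfrac12h_{v+}+\tfrac12h_{v-}\big)=0 .
\]
Moreover, by \eqref{eqn:vanish} and \eqref{eqn:h},
\[
16^{\abs v}\abs D\leq\tau+\frac12\sum_{j\geq0}\Big(\frac2{16}\Big)^j\leq2\quad\text{on }\Gamma_v .
\]
Apply Lemma \ref{lem:gen}\ref{i:c} to $16^{\abs v}D\circ T_v$. We obtain numbers $f_{v,i}$ with $\abs{f_{v,i}}\leq72$. Put
\[
f(t)=\sum_{v\text{ marked}}\ \sum_{i=0}^{35}16^{-\abs v}f_{v,i}\,\zeta(T_v^{-1}t-t_i).
\]
By Lemma \ref{lem:sep}, the summands have disjoint supports. So $\abs{f''}\leq72\max\abs{\zeta''}$, and $D(x)=f(x_1)+f(x_2)$ on $\Gamma_v$ for each marked $v$. The same identity holds on $\Gamma_v$ if $\abs v=L$, since both sides vanish there. Hence it holds on $S$. We define
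\[
u_S(x)=w(x)+D(x)-f(x_1)-f(x_2)=\sum_{\abs v<L}(1-\tau h_v)H_v(x)-f(x_1)-f(x_2).
\]
The first expression shows that $u_S=w$ on $S$. The second one and \eqref{eqn:h} show that $\partial_{12}u_S\geq0$.

The second derivatives of $H_v$ have the same bounds as those of $H$. Since the intervals $T_vZ$ are disjoint, at a given point each entry of $D^2H_v$ is non-zero for at most one $v$. Thus $\abs{D^2u_S}$ is bounded by an absolute constant, and \ref{i:int} is proved.

Finally, Lemma \ref{lem:sep} shows that the functions $H_v$, $B_v$, $f(x_1)$ and $f(x_2)$ are constant within distance $r=4^{-L}\delta/2$ of each point of $E$. This gives \ref{i:const}.
\end{proof}

\section{Pairs in convex-concave order}\label{s:lower}

\subsection{From the plane to a general norm}

Suppose that vectors $a,b\in\R^n$, a matrix $X_0\in\Sym$ and a linear map $\Lambda\colon\R^n\to\R^2$ satisfy
\begin{equation}\label{eqn:saddle}
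\begin{gathered}
\Lambda a=(1,0),\qquad\Lambda b=(0,1),\qquad\langle X_0a,b\rangle=\norm{X_0}=1,\\
\langle Xa,b\rangle\leq\norm X\quad\text{for all }X\in\Sym .
\end{gathered}
\end{equation}
We measure the deviation of the norm from this supporting functional by
\[
\vartheta(s)=\sup\big\{\norm{X_0+\Lambda^*Y\Lambda}-1-Y_{12}\mid Y\in\mathcal S^{2\times2},\ \abs Y\leq s\big\}\geq0 .
\]

\begin{proposition}\label{pro:lower}
Assume \eqref{eqn:saddle}. Let $k\geq2$ and $\tau=1/\log_2(k+1)$. There are distinct measures $\mu\prec_{c-c}\nu$ such that $q(x)=\frac12\langle X_0x,x\rangle$ attains $\cI(\mu,\nu)$ and
\begin{equation}\label{eqn:ratio}
\frac{\cJ_k(\mu,\nu)}{\cI(\mu,\nu)}\geq\frac{1+t\tau/4}{1+\vartheta(C_0t)}\quad\text{for all }t>0 .
\end{equation}
They may be chosen to have smooth densities, or to consist of at most $152(k+1)^2$ atoms in total.
\end{proposition}

\begin{proof}
Take $E,\rho,w,r$ from Proposition \ref{pro:plane}. Let $\iota(x_1,x_2)=x_1a+x_2b$, so that $\Lambda\iota$ is the identity of $\R^2$. The finitely supported measure $\xi=\iota_\#(\partial_{12}\rho)$ is non-zero and annihilates affine functions. Its positive and negative parts $\xi_\pm$ therefore have the same mass $m>0$ and the same barycentre.

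Let $\eta$ be either the Dirac measure at $0$ or a smooth probability density with compact support in $\{x\mid\abs{\Lambda x}<r\}$. Put
\[
\mu=\xi_-*\eta/m,\qquad\nu=\xi_+*\eta/m,\qquad\tilde\rho=(\iota_\#\rho)*\eta .
\]
Then $\tilde\rho$ is a probability measure, and for smooth $\phi$ we have
\begin{equation}\label{eqn:parts}
m\int\phi\,d(\nu-\mu)=\int\langle D^2\phi\,a,b\rangle\,d\tilde\rho .
\end{equation}
The class $\cF$ is preserved by mollification. So \eqref{eqn:saddle} and \eqref{eqn:parts} show that $\cI(\mu,\nu)=1/m$, and that $q$ attains this value.

The vectors $e_\pm=a/\abs a\pm b/\abs b$ are non-zero and orthogonal, and
\[
4\langle Xa,b\rangle=\abs a\abs b\big(\langle Xe_+,e_+\rangle-\langle Xe_-,e_-\rangle\big).
\]
Hence \eqref{eqn:parts} is non-negative if $\phi$ is convex along $V_1=e_-^\perp$ and concave along $V_2=\R e_-$. Finite convex-concave functions are continuous, so mollification removes the assumption of smoothness. Thus $\mu\prec_{c-c}\nu$.

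Let $W=q-t\,w\circ\Lambda$. By Proposition \ref{pro:plane}\ref{i:const}, convolution with $\eta$ does not change the integral of $w\circ\Lambda$ against $\xi$. Therefore
\begin{equation}\label{eqn:W}
m\int W\,d(\nu-\mu)=1-t\int\rho\,\partial_{12}w\geq1+\frac{t\tau}4 .
\end{equation}

Let $\ell$ be a $k$-point load whose points $x_i$ lie in $\supp\mu\cup\supp\nu$. Each $\Lambda x_i$ is at distance less than $r$ from some point of $E$. Choose one such point for each $i$, and let $S$ be the set of the chosen points. Then $U=q-t\,u_S\circ\Lambda$ coincides with $W$ near each $x_i$, and
\[
\norm{D^2U}\leq1-t\,(\partial_{12}u_S)\circ\Lambda+\vartheta(C_0t)\leq1+\vartheta(C_0t).
\]
It follows that $\ell(W)=\ell(U)\leq(1+\vartheta(C_0t))\,\cI(\ell)$. We integrate this inequality against an arbitrary $k$-point plan and use \eqref{eqn:W}. This gives \eqref{eqn:ratio}.
\end{proof}

\begin{remark}\label{rem:trans}
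The density $\rho$ is a non-negative combination of indicators of axis-parallel rectangles. If loads could be placed outside the supports, then for our atomic pairs the four-point loads at the vertices of these rectangles would have total cost exactly $\cI(\mu,\nu)$. Such loads are the elementary transfers of the concordance order; compare \cite{T}. The gap is the price of not using these intermediate points.
\end{remark}

\subsection{Non-Euclidean normed spaces}

We include a short proof of the finite-dimensional case of a theorem of \cite{BS}.

\begin{lemma}\label{lem:polar}
If $N$ is not Euclidean, then the open cone
\[
\mathcal U=\Big\{X\in\Sym\mid\norm X_N>\max_{N(x)\leq1}\abs{\langle Xx,x\rangle}\Big\}
\]
is non-empty.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the unit ball of $N$. After a linear change of variables, the ellipsoid of least volume that contains $\mathcal B$ is the Euclidean unit ball. By John's theorem, the closed symmetric set $M=\{x\in\mathcal B\mid\abs x=1\}$ spans $\R^n$.

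Suppose that $(a+b)/\abs{a+b}\in M$ for all linearly independent $a,b\in M$. By repeated bisection, $M$ then contains the great circle through any two such points. So $\R M$ is a linear subspace, hence all of $\R^n$, and $N$ is Euclidean.

We can therefore find linearly independent $a,b\in M$ such that $y=(a+b)/\abs{a+b}$ is not in $\mathcal B$. Then $\max_{x\in\mathcal B}\langle x,y\rangle^2<1$. Put $z=(a-b)/\abs{a-b}$ and $X=(1+s)yy^*-zz^*$. For small $s>0$ we have $\abs{\langle Xx,x\rangle}\leq1$ on $\mathcal B$. On the other hand, $\langle Xa,b\rangle=1+s\langle a,y\rangle^2>1$.
\end{proof}

\begin{lemma}\label{lem:points}
In case \ref{i:gen} of Theorem \ref{thm:main} one can satisfy \eqref{eqn:saddle} with $\vartheta(s)=O(s^2)$ as $s\to0$. In case \ref{i:poly} one can satisfy it with $\vartheta(s)=0$ for small $s$.
\end{lemma}

\begin{proof}
Consider first $\norm\cdot_N$. By Alexandrov's theorem, this convex function has a second-order expansion at some point $X_0\in\mathcal U$. If $N$ is polyhedral, then $\norm\cdot_N$ is a maximum of finitely many linear functionals, and we choose $X_0\in\mathcal U$ near which it is linear. By homogeneity we may assume that $\norm{X_0}_N=1$.

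Pick $a,b$ with $N(a)=N(b)=1$ and $\langle X_0a,b\rangle=1$. Since $X_0\in\mathcal U$, we have $b\neq\pm a$. So $a,b$ are linearly independent and a map $\Lambda$ exists. The functional $X\mapsto\langle Xa,b\rangle$ supports the norm at $X_0$, hence it is the derivative of the norm there. Its value at $\Lambda^*Y\Lambda$ is $Y_{12}$. Both assertions on $\vartheta$ follow.

For the Schatten $p$-norm, let $e_1,e_2$ be the first two coordinate vectors. Take
\[
a=2^{1/p}e_1,\quad b=e_2,\quad X_0=2^{-1/p}(e_1e_2^*+e_2e_1^*),\quad\Lambda x=(2^{-1/p}x_1,x_2).
\]
Then \eqref{eqn:saddle} follows from H\"older's inequality for Schatten norms. The matrix $X_0+\Lambda^*Y\Lambda$ vanishes outside its upper left $2\times2$ block. For small $Y$ the eigenvalues of this block are simple and non-zero. So its norm is a smooth function of $Y$ near $0$, and $\vartheta(s)=O(s^2)$.
\end{proof}

\section{The upper bound}\label{s:upper}

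In this section $C$ denotes constants that depend only on $n$ and on the norm.

\subsection{Gluing of interpolants}

The partition of unity in the second step of the following proof is a gentle one in the sense of \cite{F1}.

\begin{proposition}\label{pro:upper}
For every norm on $\Sym$ and all $k\geq2$ we have $e(k)\leq C/\log k$.
\end{proposition}

\begin{proof}
Since $e(2)=0$ for the operator norm \cite[Theorem 1.1]{LG}, the equivalence of norms gives $e(k)\leq C$. So we may assume that $k$ is large. Let $(P_x)_{x\in E}$ be data that admit an interpolant in $\cF$ on each set of at most $k$ points.

Put $d=\operatorname{dist}(\cdot,E)$. By \cite[Chapter VI, Theorem 2]{S}, there is a smooth function $\Delta$ on $\R^n\setminus E$ such that
\[
d/C\leq\Delta\leq Cd,\qquad\abs{D\Delta}\leq C,\qquad\abs{D^2\Delta}\leq C/d .
\]
Let $R=k^{1/(6n)}$. For $j\in\mathbb Z$ choose maximal $R^{j-2}$-separated sets $E_j\subset E$ with $E_{j+1}\subset E_j$. To do so, start from a single point for large $j$ and add points as $j$ decreases. Fix a smooth $\chi\geq0$, with compact support in $(-1,1)$, such that $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$.

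We shall use the following identity twice. If $(\varphi_i)$ is a smooth, locally finite partition of unity and $P$ is affine, then almost everywhere
\begin{equation}\label{eqn:leibniz}
D^2\sum_i\varphi_iu_i=\sum_i\varphi_iD^2u_i+\sum_i\big(2D\varphi_i\odot D(u_i-P)+(u_i-P)D^2\varphi_i\big),
\end{equation}
where $\odot$ is the symmetrised tensor product.

\emph{Step 1: one scale.} Fix $j$. For $i\in\mathbb Z^n$ let $\varphi_i(x)=\prod_l\chi(R^{-j-3}x_l-i_l)$. Let $S_i$ be the set of points of $E_j$ within distance $2R^{j+2}$ of $\supp\varphi_i$. It has at most $CR^{5n}\leq k$ elements. Choose an interpolant $u_i\in\cF$ on $S_i$, and put $U_j=\sum_i\varphi_iu_i$.

Suppose that
\begin{equation}\label{eqn:range}
R^{j-2}\leq d(x)\leq R^{j+2},\qquad y\in E_j,\qquad\abs{x-y}\leq2d(x).
\end{equation}
If $x\in\supp\varphi_i$, then $y\in S_i$. By Taylor's formula, $\abs{u_i-P_y}\leq Cd^2$ and $\abs{D(u_i-P_y)}\leq Cd$ at $x$. Also $\abs{D^l\varphi_i}\leq C(Rd)^{-l}$ at $x$ for $l=1,2$. At most $2^n$ indices $i$ contribute. Hence at $x$ we have
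\begin{equation}\label{eqn:onescale}
\abs{U_j-P_y}\leq Cd^2,\qquad\abs{D(U_j-P_y)}\leq Cd,\qquad\norm{D^2U_j}\leq1+C/R .
\end{equation}
The last bound follows from \eqref{eqn:leibniz} and holds for almost every such $x$.

\emph{Step 2: all scales.} On $\R^n\setminus E$ put $\theta_j=\chi(\log_R\Delta-j)$ and $u=\sum_j\theta_jU_j$. Then
\[
\abs{D^l\theta_j}\leq\frac C{d^l\log R}\quad\text{for }l=1,2 .
\]
A point $x\notin E$ lies in the support of $\theta_j$ for at most two indices $j$. Since $R$ is large, these indices satisfy the first condition in \eqref{eqn:range}. For the largest of them, the maximality of $E_j$ gives $y\in E_j$ with $\abs{x-y}\leq d(x)+R^{j-2}\leq2d(x)$. As the sets $E_j$ are nested, \eqref{eqn:onescale} holds for both indices with this $y$. By \eqref{eqn:leibniz},
\[
\norm{D^2u}\leq1+\frac CR+\frac C{\log R}\leq1+\frac C{\log k}\quad\text{almost everywhere.}
\]

We also get $\abs{u-P_y}\leq Cd^2$ and $\abs{D(u-P_y)}\leq Cd$ at $x$. If $x$ is close enough to a point of the finite set $E$, then $y$ is that point. Thus $u$ extends to a function in $\mathcal C^{1,1}(\R^n)$ that interpolates the data on $E$.
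\end{proof}

\subsection{From interpolants to plans}

\begin{lemma}\label{lem:dual}
For every norm on $\Sym$ and all $k\geq2$ we have $g(k)\leq e(k)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>e(k)$. Suppose first that $E=\supp\mu\cup\supp\nu$ is finite. The data $(P_x)_{x\in E}$ form a finite-dimensional space, whose dual consists of the loads located in $E$. For $S\subset E$ let $\mathcal A_S$ be the set of data that admit an interpolant in $\cF$ on $S$. It is a convex neighbourhood of $0$. Its support function equals $\cI(\ell)$ if $\ell$ is located in $S$, and $+\infty$ otherwise. By the choice of $\varepsilon$,
\[
\bigcap_{\#S\leq k}\mathcal A_S\subset(1+\varepsilon)\mathcal A_E .
\]
If finitely many convex sets have a common interior point, then the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained \cite[Corollary 16.4.1]{R}. Hence $\nu-\mu=\sum_{\#S\leq k}\ell_S$, where $\ell_S$ is located in $S$ and
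\[
\sum_S\cI(\ell_S)\leq(1+\varepsilon)\,\cI(\mu,\nu).
\]
This sum is a $k$-point plan.

In general, split $\supp\mu$ into finitely many Borel sets of diameter at most $s$. By Carath\'eodory's theorem, we can replace $\mu$ on each of them by a finitely supported measure on its closure with the same mass and barycentre. Call the result $\mu'$, and define $\nu'$ in the same way. By Taylor's formula, the left-hand side of \eqref{eqn:bb} is at most $s^2$ for the pairs $(\mu,\mu')$ and $(\nu',\nu)$.

By \eqref{eqn:bb} and the equivalence of norms, these two pairs admit two-point plans of cost at most $Cs^2$. Moreover $\cI(\mu',\nu')\leq\cI(\mu,\nu)+Cs^2$. Adding these plans to the plan for $(\mu',\nu')$ found above, we get
\[
\cJ_k(\mu,\nu)\leq(1+\varepsilon)\big(\cI(\mu,\nu)+Cs^2\big)+Cs^2 .
\]
It remains to let $s\to0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:jets}}\label{s:proof}

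\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:jets}]
Lemma \ref{lem:dual} and Proposition \ref{pro:upper} give
\[
g(k)\leq e(k)\leq C/\log k .
\]
It remains to bound $g(k)$ from below. We apply Proposition \ref{pro:lower} with the choices made in Lemma \ref{lem:points}. Note that $\tau$ is comparable with $1/\log k$.

In case \ref{i:poly}, fix $t>0$ such that $\vartheta(C_0t)=0$. Then \eqref{eqn:ratio} gives $g(k)\geq t\tau/4$.

In case \ref{i:gen}, we have $\vartheta(C_0t)\leq C_1t^2$ for small $t$. Take $t=\kappa\tau$, where $\kappa\in(0,1)$ is a small constant with $C_1\kappa\leq1/8$. Then
\[
1+g(k)\geq\frac{1+\kappa\tau^2/4}{1+\kappa\tau^2/8}\geq1+\frac{\kappa\tau^2}{16}.
\]
The stated properties of the pairs $\mu,\nu$ are part of Proposition \ref{pro:lower}.

Finally, $\max_{i,j}\abs{X_{ij}}=\norm X_N$ when $N$ is the $\ell_1$-norm, which is polyhedral. So $e(k)$ is comparable with $1/\log k$ for this norm, and the last assertion of Theorem \ref{thm:jets} follows.
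\end{proof}

\begin{remark}\label{rem:inhom}
The bound $\exp(c/\varepsilon)$ remains valid for the norm $\max_{\abs\alpha\leq2}\sup\abs{\partial^\alpha u}$ on $\mathcal C^2(\R^n)$, with second-order Taylor polynomials as data.

Indeed, take $\norm X=\max_{i,j}\abs{X_{ij}}$ and $t$ as in case \ref{i:poly}. The finitely many smooth functions $U$ in the proof of Proposition \ref{pro:lower} belong to $\cF$ and agree with $W$ near the points of $\iota(S)$. For small $s>0$ prescribe the Taylor polynomials of $s^2W(\cdot/s)$ on $s\,\iota(E)$. Let $\psi\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. The functions
\[
x\mapsto\psi\Big(\frac{\log\abs x}{\log s}\Big)\,s^2U\Big(\frac xs\Big)
\]
interpolate these data on the subsets with at most $k$ points. Since $\abs{U(x)}\leq C'(1+\abs x)^2$ and $\abs{DU(x)}\leq C'(1+\abs x)$, their norms are at most $1+O(1/\abs{\log s})$ as $s\to0$. On the other hand, \eqref{eqn:parts} and \eqref{eqn:W}, applied to the atomic pair and rescaled, show that every interpolant on the whole set has norm at least $1+t\tau/4$.
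\end{remark}

\end{document}
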